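# Network-Distributed Optimization with SNR-Constrained Compressors: How Low Can the SNR Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Zhu and Bentley showed that differential-coded decentralized gradient descent (DC-DGD) reaches an error ball at rate $O(1/t)$ if the compressor's signal-to-noise ratio (SNR) $\eta$ exceeds $(1-\lambda_N)/(1+\lambda_N)$. Later methods converge exactly for every $\eta>0$, but their non-convex round bounds carry a factor $1+1/\eta$ however well connected the network is. We first determine the exact SNR threshold of DC-DGD. We then give methods whose compression penalty falls with the node degree, although each node broadcasts only one compressed vector per round. On expanders with $N$ nodes and degree $k\le\sqrt N$, the penalty becomes $1+1/(\eta k)$. This holds up to a constant for linear compressors such as the sparsifier, and up to logarithmic factors for all SNR-constrained compressors. A lower bound for randomized algorithms shows that this penalty is optimal.

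## I. Introduction

In network-distributed optimization, $N$ nodes minimize the average of their local objectives by exchanging messages with their neighbors. In high dimension these messages must be compressed. A standard model is an unbiased compressor whose noise power is at most $\omega=1/\eta$ times the signal power.

The main theorem of Zhang et al. [1] says that compression need not change the rate of decentralized gradient descent. It requires bounded gradients and $\eta>(1-\lambda_N)/(1+\lambda_N)$, where $\lambda_N$ is the smallest eigenvalue of the consensus matrix. For uniform weights on a well-connected graph, this threshold is about 1. Later work allows smaller $\eta$ at the price of $1+\omega$ times as many rounds. For the sparsifier, that price cancels the saving in message length.

However, a node with $k$ neighbors hears $k$ independently compressed messages in every round. We show how to exploit this. Let $\rho$ be the spectral gap and $w$ the largest link weight, typically of order $1/k$. Our results are as follows.

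- **The exact threshold of DC-DGD.** It is the spectral radius of an explicit matrix. It is always below the threshold of [1], sometimes by a factor of order $N$, but it stays bounded away from zero unless all self-weights approach 1 (Theorem 1).
- **A threshold that falls with the degree.** For linear compressors, a single-loop method finds an $\varepsilon$-stationary point in $O(\rho^{-1}(1+\omega w+\omega/\sqrt N)\,\varepsilon^{-2})$ rounds. It has no error ball and needs no gradient bound (Theorem 2). Thus $\eta\ge w+N^{-1/2}$ makes compression free up to a constant.
- **Matching lower bounds.** The factor $1+\omega/k$ is necessary on every graph of maximum degree $k$. On some graphs the whole term $\omega w/\rho$ is necessary (Theorem 3).
- **All SNR-constrained compressors.** On expanders, a modulo code extends the gain to the full compressor class of [1], up to logarithmic factors (Theorem 4).

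Section II reviews earlier work. Section III contains the first three results, Section IV treats general compressors, and Section V concludes.

## II. Related Works

*1) Methods with an SNR threshold:* DCD-PSGD [2] and DC-DGD [1] compress differences of successive iterates, and both papers give only sufficient SNR conditions. Our exact condition is in the spirit of the mean-square small-gain theorem [3].

*2) Methods for arbitrary SNR:* CHOCO-Gossip [4] removes the threshold by damping the consensus step. With exact gradients, BEER [5] and MoTEF [6] need $O((1+\omega)\rho^{-3}\varepsilon^{-2})$ rounds. Ascent-gossip [7] computes an average in $\tilde O((1+\omega)\rho^{-1/2})$ rounds, so we take $\tilde O((1+\omega)\rho^{-1/2}\varepsilon^{-2})$ as the benchmark.

Theorem 2 improves on this benchmark by a factor of order $\sqrt\rho\,\min\{1+\omega,\,1/w,\,\sqrt N\}$. The factor reaches $\sqrt N$ on expanders. When it is below 1, as on a ring, the benchmark remains better. These earlier methods also cover biased compressors, which we do not.

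*3) Gains from independence or connectivity:* The $\Omega((1+\omega)\varepsilon^{-2})$ lower bound of [8] lets the nodes' compressors be dependent. With independent compressors, MARINA [9] has penalty $1+\omega/\sqrt N$, but it uses a server and an uncompressed downlink. Theorem 2 attains the same penalty with neither, on expanders of degree $\sqrt N$.

Tyurin [10] obtains gains from connectivity by routing different data over different links. In our model all neighbors receive the same message. We know of no earlier non-convex bound in this model whose compression penalty falls with the degree.

*4) Techniques that we borrow:* Algorithm 1 builds on gradient tracking [11]. Forming a compressed difference at the receiver appears in PowerGossip [12] and SPICE [13]. Repairing the network average with a companion variable appears in broadcast gossip [14].

Algorithm 2 uses the estimator and normalized steps of SPIDER [15], the residual coding of [8], and modulo coding with side information [16], [17], combined with a random rotation as in [18]. The modulo schemes of [16]–[18] recover each message accurately. Ours works when each message is dominated by noise and only the neighborhood average is informative.

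Theorem 3 splits the hard function of [19] between two sets of nodes, as in [20].

## III. Lowering the SNR Threshold

### A. Problem Formulation

There are $N\ge2$ nodes. They start at $0$ and seek a stationary point of $f=\frac1N\sum_i f_i$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\frac1N\sum_i|\nabla f_i(0)-\nabla f(0)|^2\le\zeta^2$.

This assumption holds throughout. Its last part concerns only the starting point.

The consensus matrix $W$ is symmetric, nonnegative and doubly stochastic, and its off-diagonal entries are supported on the links. Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. Put
$$M=I-W,\qquad P=I-\tfrac12M,\qquad \rho=\min\{1,1-\lambda_2\},\qquad w=\max\{1/N,\ \max_{i\ne j}W_{ij}\}.$$
Metropolis weights give $w\le1/k$ when all degrees are at least $k$.

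**Definition 1.** A compressor $C$ has SNR $\eta=1/\omega$ if $\mathbb E\,C(z)=z$ and $\mathbb E|C(z)-z|^2\le\omega|z|^2$ for all $z$. It is *linear* if it multiplies $z$ by a random matrix that is independent of $z$ and known to the sender and the receivers.

The sparsifier of [1] keeps each coordinate with probability $p$ and rescales it by $1/p$. It is linear, with $\eta=p/(1-p)$. The same is true of the *erasure compressor*, which treats the whole vector in this way.

In one *round*, every node compresses one vector in $\mathbb R^d$, and that node and all its neighbors see the output. Compressor calls use independent randomness across nodes and rounds. The proof of [1, Theorem 3] also treats the nodes' noises as uncorrelated.

*Notation.* An array $X\in\mathbb R^{N\times d}$ has rows $x_i$ and mean row $\bar x$. We identify a vector with the array whose rows all equal it, and set $X^\perp=X-\bar x$. Define
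$$\|X\|^2=\frac1N\sum_i|x_i|^2,\qquad \|X\|_M^2=\frac1{2N}\sum_{i,j}W_{ij}|x_i-x_j|^2 .$$
Then $\rho\|X^\perp\|^2\le\|X\|_M^2$ and $\|MX\|^2\le2\|X\|_M^2$. The array $\nabla F(X)$ has rows $\nabla f_i(x_i)$.

For a random sequence and a horizon $K$, let $[X]^2=\sum_{t<K}\mathbb E\|X_t\|^2$, and define $[X]_M$ likewise. We measure stationarity and consensus together by
$$\mathcal M_K=\frac1K\Big([\nabla f(\bar x)]^2+L^2[X^\perp]^2\Big).$$

### B. The Algorithms

DC-DGD [1] is the iteration
$$X_{t+1}=X_t+C(D_t),\qquad D_t=-MX_t-\alpha\nabla F(X_t),$$
with $C$ applied to each row. Every node adds its own compression error to its state at full strength, however many neighbors it has.

Our first method forms differences at the receiver. If node $i$ hears $\mathsf A_jx_j$ and knows the matrix $\mathsf A_j$, it can compute $\mathsf A_j(x_j-x_i)$. One broadcast thus gives every neighbor its own compressed difference.

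---
**Algorithm 1: Receiver-Differenced Gradient Tracking.**

**Initialization:**

1. Set $x_i=y_i=e_i=0$ and $s_i=\nabla f_i(0)$.

**Main Loop:**

2. Each node $j$ broadcasts $x_j$ for $R$ rounds and $s_j$ for $R$ rounds. Let $\mathsf A_j$ and $\mathsf B_j$ be the averages of the corresponding compression matrices.
3. Each node $i$ computes
$$\begin{aligned}
x_i^+&=x_i+\tfrac12\textstyle\sum_{j}W_{ij}\mathsf A_j(x_j-x_i)-\alpha s_i,\\
y_i^+&=y_i+\rho(x_i-y_i),\\
s_i^+&=s_i+\tfrac12\textstyle\sum_{j}W_{ij}\mathsf B_j(s_j-s_i)-\theta e_i+\nabla f_i(y_i^+)-\nabla f_i(y_i),\\
e_i^+&=(1-\theta)e_i+\tfrac12\textstyle\sum_{j}W_{ij}(\mathsf B_i-\mathsf B_j)s_i .
\end{aligned}$$
---

The mixing step does not preserve the average of the trackers $s_i$. The variables $e_i$ record the discrepancy and return it slowly. Gradients are taken at the smoothed points $y_i$, which keeps fast compression noise out of the trackers.

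### C. Main Theoretical Results

**Theorem 1 (exact threshold of DC-DGD).** *Let $\lambda_N>-1$, and let $\eta^*$ be the spectral radius of the matrix $\Gamma$ with entries $\Gamma_{ij}=\sum_{t\ge0}\big((W^tM)_{ij}\big)^2$.*

*(a) Suppose that $\eta>\eta^*$ and $|\nabla f_i|\le B$ for all $i$. There is $c(W,\eta)>0$ such that, for $0<\alpha\le c(W,\eta)/L$, DC-DGD satisfies*
$$\mathcal M_K\le\frac{2\Delta}{\alpha K}+\frac{B^2}{K}+\frac{4\alpha^2L^2B^2}{\rho^2}.$$

*(b) Suppose that $\eta<\eta^*$. There are objectives with bounded gradients for which DC-DGD with the sparsifier has $\limsup_t(\mathbb E\|X_t^\perp\|^2)^{1/t}>1$ for every $\alpha>0$.*

*(c) We have*
$$\max_i(1-W_{ii})^2\le\eta^*\le\max_i\big(M(I+W)^{-1}\big)_{ii}\le\Big(1-\frac1N\Big)\frac{1-\lambda_N}{1+\lambda_N}.$$

For example, give the complete bipartite graph $K_{n,n}$ link weights and self-weights $1/(n+1)$. The threshold of [1] equals $n$, whereas (c) gives $\eta^*<3/2$. The first inequality in (c) shows that reaching $\eta\approx1/k$ without damping requires a different algorithm.

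**Theorem 2 (linear compressors).** *Let the compressors be linear, with any SNR $\eta=1/\omega$. Put $c=10^{-3}$ and*
$$R=\big\lceil1+c^{-2}\omega(w+N^{-1/2})\big\rceil,\qquad \nu=\frac\omega R,\qquad \alpha=\frac{c\rho}{L},\qquad \theta=\frac{c^2\rho}{1+\nu}.$$
*Then Algorithm 1 satisfies $\mathcal M_K=O\big((L\Delta+\zeta^2)/(\rho K)\big)$ for every $K\ge1$, with an absolute constant. Hence, for $\varepsilon^2\le L\Delta+\zeta^2$, it reaches $\mathcal M_K\le\varepsilon^2$ in*
$$O\left(\frac1\rho\Big(1+\omega w+\frac{\omega}{\sqrt N}\Big)\frac{L\Delta+\zeta^2}{\varepsilon^2}\right)\ \text{rounds}.$$

The lower bound covers any algorithm in which node $i$ learns about $f_i$ through value and gradient queries. The number of queries may have any finite bound independent of $d$. Shared randomness is allowed, and the output $\hat x$ may depend on the data of all nodes.

**Theorem 3 (lower bounds).** *There are absolute constants $c',C'>0$ with the following property. Use the erasure compressor, and let $L\Delta/\varepsilon^2\ge C'\log N$. In each case below, every $T$-round algorithm has $\Pr(|\nabla f(\hat x)|>2\varepsilon)\ge3/4$ on some instance of sufficiently high dimension with $\zeta^2\le L\Delta$.*

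*(a) The network is any graph of maximum degree $k$, and $T\le c'(1+\omega/k)L\Delta/\varepsilon^2$.*

*(b) The network belongs to a family constructed below, and $T\le c'(1+\omega/b)L\Delta/\varepsilon^2$. For all integers $k\ge b\ge1$, this family contains arbitrarily large networks with $w=1/(3k)$ and $\rho=\Theta(b/k)$.*

Combining Theorems 2 and 3 gives the following.

**Corollary 1.** *Consider linear compressors, instances with $\zeta^2\le L\Delta$, and $L\Delta/\varepsilon^2\ge C'\log N$. The optimal worst-case number of rounds for reaching $\mathbb E|\nabla f(\hat x)|^2\le\varepsilon^2$ is:*

- *$\Theta\big((1+\omega/k)L\Delta/\varepsilon^2\big)$ on every network with maximum degree $k\le\sqrt N$, $w=O(1/k)$ and $\rho=\Omega(1)$;*
- *$\Theta\big((\omega w/\rho)L\Delta/\varepsilon^2\big)$ on the networks of Theorem 3(b) with $N\ge k^2$, when $\omega\ge k$.*

In particular, the factor $1/\rho$ in Theorem 2 cannot be replaced by $1/\sqrt\rho$.

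### D. Proofs of the Main Theoretical Results

In the first two proofs, all finite-horizon second moments are finite by induction. We use two facts about the recursion $z_{t+1}=pz_t+u_t$ with $z_0=0$ and $|p|<1$:
$$[z]\le\frac{[u]}{1-|p|}\ \text{ always},\qquad [z]\le\frac{[u]}{\sqrt{1-|p|}}\ \text{ if the $u_t$ are martingale differences}.\tag{1}$$
The first follows from the triangle inequality and the second from orthogonality.

**Proof of Theorem 1.** Write $C(D_t)=D_t+\Xi_t$, $G_t=\nabla F(X_t)$ and $\delta_t=G_{t+1}-G_t$. Then
$$D_{t+1}=WD_t-M\Xi_t-\alpha\delta_t,\qquad \bar d_t=-\alpha\bar g_t,\qquad [\delta]\le L\sqrt{1+\omega}\,[D].$$
Unrolling gives
$$D_t=-\alpha\bar g_t+W^tD_0^\perp-\sum_{s<t}W^{t-1-s}M\Xi_s-\alpha\sum_{s<t}W^{t-1-s}\delta_s^\perp.\tag{2}$$

(a) The matrix $\Gamma$ is symmetric and nonnegative. It is irreducible because $\Gamma_{ij}\ge W_{ij}^2$ for $i\ne j$. Let $q>0$ be its Perron vector, and let $[\cdot]_q$ be the norm $[\cdot]$ with the squared norm of row $i$ weighted by $q_i$.

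The noises $\xi_{j,s}$ are pairwise uncorrelated. So the third term of (2) has squared $q$-norm at most
$$\frac1N\sum_{s<K}\sum_j\Big(\sum_iq_i\Gamma_{ij}\Big)\omega\,\mathbb E|d_{j,s}|^2=\omega\eta^*[D]_q^2 .$$
By (1) and $\max\{|\lambda_2|,|\lambda_N|\}<1$, the other terms have norm $O(\alpha[\bar g]+\alpha B+\alpha L[D])$. Here the constants depend only on $W$ and $\eta$. Since $\omega\eta^*<1$, for small $\alpha L$ we obtain
$$[D]^2=O\big(\alpha^2([\bar g]^2+B^2)\big).\tag{3}$$

Apply the descent lemma to $\bar x_{t+1}=\bar x_t-\alpha\bar g_t+\bar\xi_t$. Use $2\langle u,v\rangle=|u|^2+|v|^2-|u-v|^2$ and $|\nabla f(\bar x_t)-\bar g_t|\le L\|X_t^\perp\|$. Summing over $t$ gives
$$K\mathcal M_K+[\bar g]^2\le\frac{2\Delta}\alpha+2L^2[X^\perp]^2+\frac{L(1+\omega)}\alpha[D]^2 .$$
Also $\rho\|X_t^\perp\|\le\|MX_t\|\le\|D_t\|+\alpha B$, so $[X^\perp]^2\le2([D]^2+K\alpha^2B^2)/\rho^2$. By (3), the terms containing $[D]^2$ total at most $[\bar g]^2+B^2$ when $\alpha L$ is small. This proves (a).

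(b) Take $f_i(x)=\langle b_i,x\rangle$, where the $b_i$ sum to zero and are not all zero. Then $\delta_t=0$. Let $v_t=(\mathbb E|d_{i,t}|^2)_i$, and let $\Gamma_t$ be the entrywise square of $W^tM$. The sparsifier attains its noise bound with equality, so (2) gives $v_t\ge\omega\sum_{s<t}\Gamma_{t-1-s}v_s$ entrywise.

By continuity, there is $z\in(0,1)$ such that $\Gamma(z)=\sum_tz^{t+1}\Gamma_t$ has spectral radius greater than $\eta$. If $v=\sum_tz^tv_t$ were finite, we would have $v\ge\omega\Gamma(z)v$ with $v\neq0$. Multiplying by the Perron vector of $\Gamma(z)$ gives a contradiction. Hence $\limsup_t|v_t|^{1/t}\ge1/z$. The claim follows from $\|D_t\|\le2\|X_t^\perp\|+\alpha\|G_0\|$.

(c) We have $\eta^*\ge\Gamma_{ii}\ge M_{ii}^2$. The $i$-th row sum of $\Gamma$ is $\sum_t(W^{2t}M^2)_{ii}=(M(I+W)^{-1})_{ii}$, and $\eta^*$ is at most the largest row sum. Finally,
$$M(I+W)^{-1}\preceq\frac{1-\lambda_N}{1+\lambda_N}\Big(I-\frac1N\mathbf 1\mathbf 1^\top\Big).\qquad\blacksquare$$

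**Lemma 1.** *Let $Z_{t+1}=PZ_t+U_t+MV_t+\Xi_t$, where $Z_0$ is deterministic and the $\Xi_t$ are martingale differences. Then*
$$[Z]_M\le3\big(\|Z_0^\perp\|+\rho^{-1/2}[U]+[V]+[\Xi]\big).$$

*Proof.* By linearity, treat the four inputs separately, and diagonalize $M$. The zero eigenvalue does not contribute. For an eigenvalue $\mu\in[\rho,2]$, the recursion has $p=1-\mu/2$, and the seminorm contributes a factor $\sqrt\mu$. By (1) and a geometric sum for $Z_0$, the four gains are at most $\sqrt2$, $2/\sqrt\mu$, $2\sqrt\mu$ and $\sqrt2$. ∎

**Proof of Theorem 2.** The parameters satisfy
$$\nu w\le c^2,\qquad \nu(1+\nu)\le2c^2N,\qquad \theta\le\rho,\qquad\theta\nu\le c^2\rho.$$

*Step 1: the noise.* Define arrays $\Xi^x,\Xi^s,\Xi^c$ with rows
$$\xi_i^x=\tfrac12\sum_jW_{ij}(\mathsf A_j-I)(x_j-x_i),\quad \xi_i^s=\tfrac12\sum_jW_{ij}(\mathsf B_j-I)(s_j-s_i),\quad \xi^c_i=(\mathsf B_i-I)s_i .$$
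All three are martingale differences. With $G=\nabla F(Y)$ and $\delta=G^+-G$, the updates become
$$X^+=PX-\alpha S+\Xi^x,\quad S^+=PS+\delta-\theta E+\Xi^s,\quad E^+=(1-\theta)E+\Xi^s+\tfrac12M\Xi^c .$$
Taking means shows by induction that $\bar s_t=\bar g_t+\bar e_t$.

The averaged matrices have noise factor $\nu$ and are independent across senders. Since $W_{ij}^2\le wW_{ij}$ for $i\ne j$,
$$[\Xi^x]\le c[X]_M,\qquad[\Xi^s]\le c[S]_M,\qquad[\Xi^c]\le\sqrt\nu\,[S].$$
Moreover $\bar\xi^s=\frac1{2N}\sum_j(\mathsf B_j-I)(MS)_j$, so $[\bar\xi^s]^2\le\frac\nu{2N}[S]_M^2$. Applying (1) to $\bar e^+=(1-\theta)\bar e+\bar\xi^s$ gives
$$[\bar e]^2\le\frac{\nu}{2N\theta}[S]_M^2\le\frac{[S]_M^2}\rho.\tag{4}$$

*Step 2: the iterates.* Lemma 1 gives $[X]_M\le3(\alpha\rho^{-1/2}[S]+c[X]_M)$. Hence $[X]_M\le6\alpha\rho^{-1/2}[S]$, and so
$$L[X^\perp]\le6c[S],\qquad[\bar\xi^x]\le\alpha\rho^{-1/2}[S].\tag{5}$$
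Next,
$$Y^+-\bar x^+=(1-\rho)(Y-\bar x)+\rho X^\perp+\alpha\bar s-\bar\xi^x .$$
By (1) and (5), $L[Y-\bar x]\le8c[S]$. Therefore $[\delta]\le L\rho[X-Y]\le14c\rho[S]$.

*Step 3: the trackers.* Write $E=E'+ME''$, where $E'$ and $E''$ start at zero and follow the recursion for $E$ with inputs $\Xi^s$ and $\frac12\Xi^c$, respectively. By (1),
$$\theta[E']\le c\sqrt\rho\,[S]_M,\qquad\theta[E'']\le c\sqrt\rho\,[S].$$
Lemma 1 with $U=\delta-\theta E'$ and $V=-\theta E''$ gives
$$[S]_M\le3\big(\zeta+15c\sqrt\rho\,[S]+2c[S]_M\big).$$
Thus $[S]_M\le6\zeta+90c\sqrt\rho\,[S]$.

Put $u=[\nabla f(\bar x)]$ and $v=[S-\nabla f(\bar x)]$, so that $[S]\le u+v$. Using (4),
$$v\le[S^\perp]+[\bar e]+L[Y-\bar x]\le\frac{12\zeta}{\sqrt\rho}+188c\,(u+v).$$
Since $188c\le1/5$, we get $v\le u/4+15\zeta/\sqrt\rho$.

*Step 4: descent.* We have $\bar x^+=\bar x-\alpha\bar s+\bar\xi^x$ and $\alpha L\le1$. So
$$\mathbb Ef(\bar x^+)\le\mathbb E\Big(f(\bar x)-\tfrac\alpha2|\nabla f(\bar x)|^2+\tfrac\alpha2|\bar s-\nabla f(\bar x)|^2+\tfrac L2|\bar\xi^x|^2\Big).$$
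Summing and using (5) gives $u^2\le2\Delta/\alpha+v^2+c(u+v)^2$. By Step 3, the last two terms total at most $u^2/2+O(\zeta^2/\rho)$. Hence $u^2=O((L\Delta+\zeta^2)/\rho)$. By (5), $L^2[X^\perp]^2$ obeys the same bound. Each iteration takes $2R$ rounds. ∎

**Proof of Theorem 3.** *Step 1: the instance.* For every $H$, Carmon et al. [19, Section 4] construct a function $h=\sum_{m=1}^Hh_m$ on $\mathbb R^H$ with these properties:

- The term $h_1$ depends only on $z_1$. For $m\ge2$, $h_m$ depends only on $(z_{m-1},z_m)$ and vanishes when $|z_{m-1}|\le1/2$.
- The first and second derivatives of the $h_m$ are bounded by an absolute constant.
- $h(0)-\inf h\le12H$ and $|\nabla h|\le23\sqrt H$.
- If $|z_H|<1$, then some $j$ has $|z_j|<1$ and $|\partial_jh(z)|>1$.

As in [19], let $r=230\sqrt H$ and $\pi(x)=\gamma x$ with $\gamma=(1+|x|^2/r^2)^{-1/2}$. Let $U=(u_1,\dots,u_H)$ be a uniformly random orthonormal frame in $\mathbb R^d$.

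Choose disjoint node sets $V_0,V_1$, each of size at least $N/5$. For $a\in\{0,1\}$ and $i\in V_a$, set
$$f_i(x)=\frac N{|V_a|}\sum_{m\equiv a\ (\mathrm{mod}\ 2)}h_m(U^\top\pi(x))+\frac{|x|^2}{10}.$$
All other nodes hold $|x|^2/10$. Then $f(x)=h(U^\top\pi(x))+|x|^2/10$.

The Jacobian of $\pi$ is $\gamma(I-\pi\pi^\top/r^2)$. It has norm at most $\gamma$ and is $O(1/r)$-Lipschitz. Terms of equal parity involve disjoint coordinates, so their sum has gradient $O(\sqrt H)$ and Hessian $O(1)$. Hence each $\nabla f_i$ is $L_0$-Lipschitz for an absolute constant $L_0$. Also $|\nabla f_i(0)|=O(1)$ and $f(0)-\inf f\le12H$.

We claim that
$$|\langle u_H,\pi(x)\rangle|<1\quad\Longrightarrow\quad|\nabla f(x)|>1/2.\tag{6}$$
If $|x|\ge r/2$, then $|\nabla f(x)|\ge\frac r{10}(1-2/\sqrt5)>1/2$. Otherwise $\gamma\ge2/\sqrt5$, and the index $j$ above gives $|\langle u_j,\nabla f(x)\rangle|\ge\frac{19}{20}\gamma-\frac1{5\gamma}>1/2$.

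The final instance is $(L\lambda^2/L_0)f_i(x/\lambda)$, with $\lambda=4L_0\varepsilon/L$ and $H=\lfloor L\Delta/(192L_0\varepsilon^2)\rfloor$. It satisfies Assumption 1 with $\zeta=O(\varepsilon)$, and the bound in (6) becomes $2\varepsilon$. We argue with the unscaled instance.

*Step 2: what a node can know.* Fix the erasure pattern and the algorithm's random choices. Give each node a *level*, initially 0, that changes by two rules:

- An unerased broadcast raises each receiver's level to at least the sender's level before that round.
- At the start and after each round, a node of level $m-1$ that holds $h_m$ moves to level $m$.

Levels do not depend on $U$. After the second rule has been applied, a node of level $n$ does not hold $h_{n+1}$.

Consider a modified run in which the oracle of a level-$n$ node omits all $h_m$ with $m>n$. By induction, everything that node knows is a function of $u_1,\dots,u_n$. For each of its queries $x$ and each $m>n$, Chebyshev's inequality gives
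$$\Pr\big(|\langle u_m,\pi(x)\rangle|\ge1/2\big)\le4r^2/(d-H).$$
If no node reaches level $H$, the same bound holds for $\langle u_H,\pi(\hat x)\rangle$.

For $d$ polynomially large in $H$ and the number of queries, none of these events occurs with probability at least $7/8$. In that case every omitted term vanishes near the query point, so the modified and true runs coincide. By (6), the algorithm then fails unless some node reaches level $H$. It remains to show that this has probability at most $1/8$. Averaging over $U$ then yields a fixed instance.

*Step 3: part (a).* Let $n=H-1$ and $p=1/(1+\omega)$. Tracing a level-$H$ node backwards gives a walk whose steps are unerased broadcasts in strictly increasing rounds. This walk passes between $V_0$ and $V_1$ at least $n$ times. No such walk exists if $T<n$. Otherwise, a union bound over its first $n$ steps bounds the probability by
$$Nk^n\binom Tnp^n\le N(ekpT/n)^n.$$
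This is at most $1/8$ if $T\le n/(2ekp)$ and $n\ge\log_2N+3$. Part (a) follows.

*Step 4: part (b).* Take a large bipartite cubic expander. Replace each vertex by a cluster of $k$ nodes. Replace each edge by a group of $b$ relay nodes, each linked to all nodes of the two adjacent clusters. Give every link weight $1/(3k)$ and put the remaining weight on the diagonal. Let $V_0,V_1$ be the unions of the clusters on the two sides. Each has at least $N/5$ nodes.

A zero-sum vector supported on one cluster or one relay group is an eigenvector of $M$, with eigenvalue $b/k$ or $2/3$, respectively. Now consider a vector that is constant on each of these blocks, and view it also as a function on the subdivided expander. Then $x^\top Mx$ is $b/3$ times the Laplacian form of that function. The sum of squared deviations of $x$ from its mean is at most $k$ times that of the function. The subdivided graph is again an expander, so $\rho=\Theta(b/k)$.

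The walk of Step 3 now contains at least $n$ relay broadcasts. Each relay group has at most five possible successors, counting itself. In a given round, a group has an unerased broadcast with probability at most $bp$. So the same count applies with $5bp$ in place of $kp$. ∎

## IV. A Modulo-Coded Design for General SNR-Constrained Compressors

With a nonlinear compressor, such as the ternary operator in [1], a receiver cannot subtract its own state inside $C$. We instead reduce the state modulo a small period before compressing it. The message then has small norm wherever the iterates are, and the receiver resolves the ambiguity using its own state. This design assumes that the nodes share a random seed.

Let $\varepsilon^2\le L\Delta$. For large absolute constants $C_0,C_1$, put
$$a=\frac\varepsilon{11L},\qquad K=\Big\lceil\frac\Delta{La^2}\Big\rceil,\qquad \ell=C_0\log\frac{2Nd(1+\omega)(L\Delta+\zeta^2)}{\rho\varepsilon^2},$$
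$$\tau=\Big\lceil\frac{2\ell}\rho\Big\rceil,\qquad Q=\big\lceil\sqrt{N\rho}\big\rceil,\qquad R=\Big\lceil C_1\ell^3\Big(1+\frac{\omega w}\rho+\frac\omega{\sqrt{N\rho}}\Big)\Big\rceil .$$
We use three subroutines, each consisting of $\tau$ steps.

**Avg.** In each step, node $j$ broadcasts $v_j$ for $R$ rounds, and $\hat v_j$ is the average of the outputs. Its noise factor is $\nu=\omega/R$. Node $i$ sets $v_i\leftarrow v_i+\frac12\sum_{j\ne i}W_{ij}(\hat v_j-v_i)$.

**PreciseAvg.** This is Avg with a more accurate $\hat v_j$. Start from $r=v_j$. For $n=\lceil2(1+\omega)\ell\rceil$ rounds, broadcast $C(r)$ and set $r\leftarrow r-C(r)/(1+\omega)$. Each such round multiplies $\mathbb E|r|^2$ by at most $1-1/(1+\omega)$, and the receivers know $v_j-r$. One more broadcast gives $\hat v_j=v_j-r+C(r)$. This estimate is unbiased, with noise factor at most $\omega e^{-2\ell}\le e^{-\ell}/\tau$.

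**Agree.** Let $\Lambda=40a\sqrt{\ell/d}$, and let $\phi$ reduce each coordinate modulo $\Lambda$ to $[-\Lambda/2,\Lambda/2)$. Put
$$\Phi(z)=\big(\phi(z),\ \phi(z+\tfrac\Lambda2\mathbf 1)\big)\in\mathbb R^{2d},\qquad |\Phi(z)|\le h:=a\sqrt{800\ell}.$$
For each coordinate of $z$, one of the two corresponding entries of $\Phi(z)$ has modulus at most $\Lambda/4$. Let $\Pi_z:\mathbb R^{2d}\to\mathbb R^d$ select these entries. Then
$$|z'-z|_\infty<\Lambda/4\quad\Longrightarrow\quad\Pi_z(\Phi(z')-\Phi(z))=z'-z.\tag{7}$$

In each step, the nodes draw a common orthogonal matrix $O$. It is the discrete cosine matrix, whose entries are at most $\sqrt{2/d}$ in modulus, times a fresh diagonal matrix of random signs. Node $j$ computes $z_j=Ov_j$ and broadcasts $\Phi(z_j)$ a total of $R$ times, using two rounds each time.

Receivers replace by zero every copy of norm greater than $b=2h+64\tau\omega h^2/a$. They average the $R$ results to get $\hat\Phi_j$. Node $i$ then sets
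$$v_i\leftarrow v_i+\tfrac12\sum_{j\ne i}W_{ij}\,O^\top\Pi_{z_i}\big(\hat\Phi_j-\Phi(z_i)\big).$$

---
**Algorithm 2: Modulo-Coded Normalized Gradient Descent.**

**Initialization:**

1. Set $X_0=0$.

**Main Loop** (for $m=0,\dots,K-1$):

2. Let $G_m=\nabla F(X_m)$. If $Q$ divides $m$, set $Y_m=\mathrm{PreciseAvg}(G_m)$. Otherwise set $Y_m=Y_{m-1}+\mathrm{Avg}(G_m-G_{m-1})$.
3. Set $S_m=\mathrm{Avg}(Y_m)$ and $u_i=x_{i,m}-a\,s_{i,m}/|s_{i,m}|$, where $0/0=0$.
4. Let $x_{i,m+1}$ be the projection of $\mathrm{Agree}(U)_i$ onto the ball of radius $2a$ about $x_{i,m}$.
---

**Theorem 4.** *For arbitrary compressors of SNR $\eta=1/\omega$, Algorithm 2 gives $\frac1K\sum_{m<K}\mathbb E|\nabla f(x_{i,m})|\le\varepsilon$ at every node $i$. It uses $O(L\Delta/\varepsilon^2)$ gradients per node and*
$$O\left(\frac{\ell^4}\rho\Big[\Big(1+\frac{\omega w}\rho+\frac\omega{\sqrt{N\rho}}\Big)\frac{L\Delta}{\varepsilon^2}+\omega\Big]\right)\ \text{rounds}.$$

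This theorem bounds the expected gradient norm rather than its square. Theorem 3 applies to that criterion too. So, in the first case of Corollary 1 with $L\Delta/\varepsilon^2\ge k$, the bound is optimal up to the factor $\ell^4$.

Below, $W_\circ$ denotes the off-diagonal part of $W$.

**Lemma 2.** *Run Avg with independent unbiased estimates of noise factor $\nu$. Suppose that $\kappa=\nu w/\rho$ and $\sigma=\nu\tau/N+e^{-\ell}$ are at most 1. On input $V$, the output $V'$ satisfies*
$$\mathbb EV'=P^\tau V,\qquad\mathbb E|\bar v'-\bar v|^2\le\sigma\|V\|^2,\qquad\mathbb E\|V'-\bar v\|^2\le\kappa|\bar v|^2+\sigma\|V\|^2 .$$

*Proof.* A step is $V_{t+1}=PV_t+\frac12W_\circ\Xi_t$, where the rows of $\Xi_t$ are conditionally independent and centered. This gives the first claim.

Let $\beta_t=\mathbb E\|V_t^\perp\|^2$ and $\mu_t=\mathbb E|\bar v_t-\bar v|^2$. Then $\mathbb E\|V_t\|^2=\beta_t+\mu_t+|\bar v|^2$, and $\mu_t$ is nondecreasing. Each column of $W_\circ$ has sum at most 1 and squared norm at most $w$. Hence
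$$\beta_{t+1}\le\Big(1-\frac{3\rho}4\Big)\beta_t+\frac{\kappa\rho}4\,\mathbb E\|V_t\|^2,\qquad\mu_{t+1}\le\mu_t+\frac\nu{4N}\,\mathbb E\|V_t\|^2 .$$
The first inequality gives $\beta_t\le e^{-\rho t/2}\beta_0+\frac\kappa2(\mu_\tau+|\bar v|^2)$ for $t\le\tau$. The second then gives
$$\mu_\tau\le\frac{\nu\tau}{4N}\Big(\beta_0+\tfrac32(\mu_\tau+|\bar v|^2)\Big).$$
Thus $\mu_\tau\le\frac{3\nu\tau}{5N}\|V\|^2$. Adding the bounds on $\beta_\tau$ and $\mu_\tau$ gives the last claim. ∎

**Lemma 3.** *Suppose that all inputs $u_i$ of Agree lie within $2a$ of one point. With probability at least $1-4\tau N^2de^{-\ell}$, all outputs lie within $a/8$ of $\bar u$.*

*Proof.* Let $y$ be one received copy of $\Phi=\Phi(z_j)$, and let $\tilde y$ be its truncation. If $|y|>b$, then $|y-\Phi|\ge|y|/2\ge|\Phi|$, because $b\ge2h$. Therefore
$$|\tilde y|\le b,\qquad\mathbb E|\tilde y-\Phi|^2\le\omega h^2,\qquad|\mathbb E\tilde y-\Phi|\le4\omega h^2/b .$$

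Using the messages of the actual run, define $\tilde V_0=U$ and
$$\tilde v_{i,t+1}=(P\tilde V_t)_i+\tfrac12\sum_{j\ne i}W_{ij}\,O_t^\top\Pi_{z_{i,t}}\big(\hat\Phi_{j,t}-\Phi(z_{j,t})\big).$$
Fix a node $l$ and a time $t\le\tau$. Row $l$ of $\tilde V_t-P^tU$ is a sum of terms $\frac1{2R}T_{s,j}(\tilde y-\Phi)$, one for each step $s<t$, sender $j$ and copy. The linear map $T_{s,j}$ is determined before the compressions of step $s$. Its norm is at most $(P^{t-1-s}W_\circ)_{lj}$. These numbers are at most $w$, and their sum over $j$ is at most 1.

The conditional means of the terms thus add up to at most $2\tau\omega h^2/b\le a/32$ in norm. The centered terms form a martingale whose increments and total conditional variance are bounded, respectively, by
$$J=\frac{wb}R=O\Big(\frac a{C_1\ell}\Big),\qquad\Sigma=\frac{\tau w\omega h^2}{4R}=O\Big(\frac{a^2}{C_1\ell}\Big).$$
By Pinelis's inequality [21, Theorem 3.4], such a Hilbert-space martingale has norm at least $x$ with probability at most $2\exp(-x^2/(2\Sigma+2Jx/3))$. For $x=a/32$ and large $C_1$, this is at most $2e^{-\ell}$. So, except with probability $2\tau Ne^{-\ell}$,
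$$|\tilde v_{l,t}-(P^tU)_l|\le a/16\quad\text{for all }l\text{ and }t\le\tau.\tag{8}$$
In particular, (8) implies $|\tilde v_{i,t}-\tilde v_{j,t}|\le5a$.

The matrix $O_t$ is independent of $\tilde V_t$. For a fixed $v$ with $|v|\le5a$, Hoeffding's inequality shows that a given coordinate of $O_tv$ has modulus at least $\Lambda/4$ with probability at most
$$2\exp\Big(-\frac{d(\Lambda/4)^2}{4(5a)^2}\Big)=2e^{-\ell}.$$
So, outside a further event of probability $2\tau N^2de^{-\ell}$, we have $|O_t(\tilde v_{i,t}-\tilde v_{j,t})|_\infty<\Lambda/4$ for all $i,j$ and $t<\tau$. By (7) and induction on $t$, the actual iterates then equal $\tilde V_t$.

Finally, $|(P^\tau U)_l-\bar u|\le2a\sqrt Ne^{-\ell}\le a/16$. Together with (8), this proves the lemma. ∎

**Proof of Theorem 4.** *Step 1: the gradient estimates.* Put $B=\zeta+\sqrt{2L\Delta}+2LaK$. The projection and the bound $|\nabla f(0)|^2\le2L\Delta$ ensure that, on every run,
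$$\|G_m-G_{m-1}\|\le2La,\qquad\|G_m\|\le B,\qquad|\nabla f(x_{i,m})|\le B.$$
Note that $B/(La)=O((L\Delta+\zeta^2)/\varepsilon^2)$.

Since $w\ge1/N$, we have $Q/(N\rho)\le(N\rho)^{-1/2}+w/\rho$. So for large $C_0$ and $C_1$, the parameters of Avg in Lemma 2 satisfy $\kappa\le10^{-4}$ and $Q\sigma\le10^{-4}$. For PreciseAvg, the same lemma gives mean-square error at most $3e^{-\ell}B^2\le(La)^2$.

The difference $Y_m-\bar g_m$ is the sum of one PreciseAvg error and fewer than $Q$ Avg errors. Each Avg error has conditional mean of norm at most $2Lae^{-\ell}$ and second moment at most $(La)^2$. Its mean row is a martingale difference with second moment at most $4\sigma(La)^2$. By orthogonality,
$$\big(\mathbb E\|Y_m-\bar g_m\|^2\big)^{1/2}\le3La\sqrt Q,\qquad\big(\mathbb E|\bar y_m-\bar g_m|^2\big)^{1/2}\le1.02\,La .$$
Applying Lemma 2 to $S_m$ gives
$$\mathbb E\|S_m-\bar g_m\|\le\mathbb E\big(|\bar y_m-\bar g_m|+\sqrt\kappa\,|\bar y_m|+\sqrt\sigma\,\|Y_m\|\big)\le0.02\,\mathbb E|\bar g_m|+2La.\tag{9}$$

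*Step 2: agreement.* Suppose that all $x_{i,m}$ lie within $a/8$ of one point, as they do for $m=0$. Then all $u_i$ lie within $9a/8$ of that point, so Lemma 3 applies. If its conclusion holds, each output is within $11a/8$ of $x_{i,m}$. The projection is then inactive, and the supposition holds for $m+1$.

Let $\mathcal A$ be the event that this happens for all $m<K$. For large $C_0$,
$$\Pr(\mathcal A^c)\le4K\tau N^2de^{-\ell}\le La/B.$$

*Step 3: descent.* On $\mathcal A$, both $\nabla f(\bar x_m)$ and $\nabla f(x_{i,m})$ are within $La/4$ of $\bar g_m$. Also, $\bar x_{m+1}-\bar x_m$ is within $a/8$ of $-\frac aN\sum_is_{i,m}/|s_{i,m}|$. The inequality $\langle g,s/|s|\rangle\ge|g|-2|s-g|$ and the descent lemma give
$$f(\bar x_{m+1})\le f(\bar x_m)-\tfrac78a|\bar g_m|+2a\|S_m-\bar g_m\|+La^2\qquad\text{on }\mathcal A.$$

Let $\gamma=\frac1K\sum_m\mathbb E|\bar g_m|$. The event $\mathcal A^c$ contributes at most $La$ to $\gamma$. Summing the last display and using (9),
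$$\tfrac78(\gamma-La)\le\frac\Delta{aK}+0.04\,\gamma+5La .$$
Since $\Delta/(aK)\le La$, we get $\gamma\le9La$. Therefore
$$\frac1K\sum_m\mathbb E|\nabla f(x_{i,m})|\le\gamma+\frac{La}4+La\le\varepsilon.$$

*Step 4: rounds.* Avg and Agree use at most $4\tau R$ rounds per iteration. There are $\lceil K/Q\rceil$ calls to PreciseAvg, each using $O(\tau(1+\omega)\ell)$ rounds. Since $(1+\omega)\ell/Q\le R$, the total is $O(K\tau R+\tau\omega\ell)$, which is within the stated bound. ∎

## V. Conclusion

We determined the exact SNR threshold of DC-DGD and showed that other algorithms can work far below it without slowing down. On expanders of degree $k\le\sqrt N$, the smallest SNR at which compression costs only a constant factor is of order $1/k$ for linear compressors. For general compressors the same holds up to logarithmic factors.

We have not optimized the constants. Three questions remain open here: whether the logarithms and the extra powers of $1/\rho$ in Theorem 4 can be removed, whether the term $\omega/\sqrt N$ is necessary when $k>\sqrt N$, and what the optimal dependence on $\rho$ is outside the cases of Corollary 1.
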